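# Over-Relaxation along Euler Tours: Accelerating PageRank on Directed Graphs and Nonlinear PageRank on Eulerian Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

On an undirected graph with $m$ edges and teleportation parameter $\alpha$, momentum lowers the cost of a Personalized PageRank Vector (PPV) from about $m/\alpha$ to about $m/\sqrt\alpha$. The usual argument needs a symmetric linear system. We obtain the same acceleration without symmetry and, on Eulerian graphs, without linearity. Our method, TourSOR, runs Successive Over-Relaxation along an Euler tour and passes on the midpoint of the old and new values.

In *nonlinear PageRank*, every node averages its incoming messages, and every edge applies its own $(1-\alpha)$-Lipschitz map of Euclidean space. On every connected unweighted Eulerian graph, undirected graphs included, TourSOR reaches relative error $\epsilon$ with
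$$O\Big(\Big(\frac m{\sqrt\alpha}+\frac1\alpha\Big)\log\frac1{\alpha\epsilon}\Big)$$
evaluations of these maps. For small $\alpha$, $\epsilon\le\alpha$ and unrestricted dimension, this is worst-case optimal up to a constant, even among randomized algorithms. In the same regime, methods that evaluate all edges at once need $\Omega(\frac m\alpha\log\frac1\epsilon)$ evaluations on every graph.

For ordinary PPVs, a compressed tour extends the method to all directed graphs on $n$ nodes. After preprocessing in $O(\frac m{\sqrt\alpha}\log\frac2\alpha\log^2\frac{2n}\alpha)$ arithmetic operations, each PPV takes $O(\frac m{\sqrt\alpha}\log\frac2\alpha\log\frac{2n}{\alpha\epsilon})$ operations. All our algorithms are deterministic.

**Keywords:** Personalized PageRank, Successive Over-Relaxation, Euler tour, fixed-point iteration, oracle complexity

## 1 Introduction

PageRank propagation is the basic example of a contraction on a graph: each node repeatedly averages what its neighbors send, damped by $1-\alpha$. Recurrent and implicit graph neural networks use the same iteration with nonlinear messages [14, 21]. Long-range information requires a small $\alpha$, and plain iteration then needs about $1/\alpha$ passes over the edges.

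Chen, Guo, Zhou, Yang and Skiena [6] studied two remedies for PPVs. Momentum needs only about $1/\sqrt\alpha$ passes, provided that the graph is undirected. Successive Over-Relaxation (SOR) of the local push method [3] also helped on directed graphs in their experiments. There they had to tune the relaxation parameter by trial, and they left convergence open. This raises **Q1**: can over-relaxation give the $1/\sqrt\alpha$ rate on every directed graph? Their analysis also depends on a quadratic objective, which nonlinear messages do not provide. This raises **Q2**: can nonlinear propagation be accelerated at all, and by how much?

Known lower bounds suggest negative answers. On a long directed cycle, $t$ matrix-vector products reach only $t+1$ nodes and miss a fraction of about $(1-\alpha)^{t+1}$ of the PPV. For general contractions of a high-dimensional Euclidean space, the factor $1/\alpha$ cannot be removed either [19].

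Both bounds count applications of the whole operator. They do not prevent a sequential pass from moving information far, and an Euler tour provides such a pass. Along the tour, each edge has exactly one predecessor, so an implicit step costs one evaluation per edge. We prove the following results.

- **Nonlinear acceleration.** On connected unweighted Eulerian graphs, TourSOR solves nonlinear PageRank with $O((m/\sqrt\alpha+1/\alpha)\log\frac1{\alpha\epsilon})$ evaluations (Theorem 2). The edge maps need not be smooth, monotone or gradients. The relaxation parameter is the one that [6] proposes for undirected graphs, and it needs no tuning.
- **Optimality.** For small $\alpha$ and $\epsilon$ and unrestricted dimension, undirected cycles require $\Omega((m/\sqrt\alpha+1/\alpha)\log\frac1\epsilon)$ evaluations (Theorem 6). This matches the upper bound when $\epsilon\le\alpha$. We also show that the nonlinear speedup fails on general weighted graphs and on general directed graphs.
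- **All directed graphs.** For linear propagation these restrictions disappear. We obtain the $1/\sqrt\alpha$ rate, up to logarithms, for PPVs on every directed graph, and for all systems that are strictly diagonally dominant by rows or by columns with relative margin $\alpha$ (Theorem 8).

Sections 2 and 3 give related work and definitions. Section 4 analyzes TourSOR, Section 5 gives the lower bounds, and Section 6 treats arbitrary directed graphs. Section 7 discusses limitations and open questions.

## 2 Related Work

**SOR and momentum for PageRank.** The optimal SOR parameter for consistently ordered systems is due to Young [24]. Chen et al. [6] used it in FwdPushSOR, and Zhou et al. [26] studied further local variants. Greif and Kurokawa [13] showed that SOR can diverge on PageRank systems. Momentum accelerates policy evaluation for reversible chains and can diverge otherwise [12]. Akian et al. [2] accelerate nonsymmetric affine problems under assumptions on the spectrum. Our results assume nothing about the spectrum.

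**Laplacian solvers and local methods.** Directed PPVs can be computed in randomized nearly-linear time [7, 8] and in deterministic time $m^{1+o(1)}$ [15], with logarithmic dependence on $1/\alpha$. These sparsification-based solvers are asymptotically faster than Theorem 8 when $\alpha$ is polynomially small in $n$. Theorem 8 is a deterministic iteration without the $m^{o(1)}$ overhead. Its rescaling step follows the continuation idea of Cohen et al. [7]; see also [1]. Recent local algorithms attain or beat the $1/\sqrt\alpha$ rate on undirected graphs [9, 16, 25]. None of these results covers general nonlinear edge maps.

**Operator splitting.** TourSOR is a form of Peaceman–Rachford splitting [17, 20]. It is known that this splitting has a square-root rate when one operator is strongly monotone and cocoercive [11]. The Hermitian/skew-Hermitian iteration has a similar rate [4]. Those rates count resolvent evaluations, each of which is itself a system to solve. This cost also arises when splitting is used for equilibrium networks [5, 22]. Copying node variables onto edges is familiar from distributed ADMM [10]. Our contribution is the splitting along a tour, whose resolvent takes one pass, together with its compressed form for arbitrary weights. We know of no earlier polynomial improvement over $m/\alpha$ for general contractive edge maps, even on undirected graphs.

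**Lower bounds.** Our hard instances use the classical chain construction [18], which Park and Ryu [19] applied to contractions. We handle randomized algorithms by thresholding, as Woodworth and Srebro [23] do. The additional step is to place many independent chains in one connected graph.

## 3 Preliminary

**Notations.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n$ nodes and $m\ge n$ edges. Loops and parallel edges are allowed, and an undirected edge counts as two opposite edges. Fix $\alpha\in(0,1)$ and $\epsilon\in(0,1/2)$, and put
$$\beta=1-\alpha,\qquad \sigma=\sqrt{1-\beta^2}\ \ge\sqrt\alpha,\qquad \omega=\frac2{1+\sigma}.\tag{1}$$
This $\omega$ equals the parameter $1+(\beta/(1+\sigma))^2$ of [6]. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^p$. Running times count arithmetic operations on real numbers.

Positive edge weights $f_e$ form a *circulation* if each node $v$ has the same total weight $\nu_v>0$ entering and leaving it. The graph is *Eulerian* if $f\equiv1$ is a circulation, in which case $\nu_v$ is the degree $d_v$. Every undirected graph is Eulerian. A connected Eulerian graph has an *Euler tour*, a closed walk using every edge once, and one can be found in $O(m)$ time.

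### 3.1 Linear and nonlinear PageRank

The PPV of a source $s$ is the solution of
$$\pi=\alpha\,\mathbf e_s+(1-\alpha)A^\top D^{-1}\pi,$$
where $A$ is the adjacency matrix and $D$ is the out-degree matrix.

Given a circulation $f$ and $\beta$-Lipschitz maps $g_e:\mathbb R^p\to\mathbb R^p$, *nonlinear PageRank* asks for vectors $x_v\in\mathbb R^p$ with
$$x_v=\frac1{\nu_v}\sum_{e=(u,v)}f_e\,g_e(x_u)\qquad(v\in\mathcal V).\tag{2}$$

An *edge vector* $z$ has one entry $z_e\in\mathbb R^p$ per edge and norm $\|z\|^2=\sum_ef_e|z_e|^2$. We identify a node vector $x$ with the edge vector whose entry on $(u,v)$ is $x_v$. Thus $\|x\|^2=\sum_v\nu_v|x_v|^2$.

Let $\Pi$ be the orthogonal projection onto node vectors. It takes the weighted mean over the edges entering each node. Define $\Gamma(x)_e=g_e(x_u)$ for $e=(u,v)$. The weight leaving $u$ is $\nu_u$, so $\Gamma$ is $\beta$-Lipschitz. Equation (2) reads $x=\Pi\Gamma(x)$ and therefore has a unique solution $x^*$. An output $\hat x$ has *relative error* $\epsilon$ if $\|\hat x-x^*\|\le\epsilon\|x^*\|$.

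Here are three examples with $f\equiv1$ and $e=(u,v)$.

- **PPVs.** Taking $g_e(y)=\beta y+\alpha\mathbf 1[v=s]/d_s$ gives $x^*=D^{-1}\pi$.
- **Optimal stopping.** Taking $g_e(y)=\beta\max\{y,b_u\}$ gives the continuation values of a discounted random walk with payoffs $b$.
- **Implicit graph networks.** On an undirected graph, let $h_v=\varphi\big(\sum_{u\sim v}Wh_u/\sqrt{d_ud_v}+b_v\big)$, where $\varphi$ is 1-Lipschitz and $\|W\|_2\le\beta$. The pre-activations divided by $\sqrt{d_v}$ solve (2) with $g_e(y)=W\varphi(\sqrt{d_u}\,y)/\sqrt{d_u}+b_v/\sqrt{d_v}$.

### 3.2 FwdPushSOR on directed graphs

FwdPushSOR [6] starts from the residual $r=\mathbf e_s$. A push at $u$ adds $\omega\beta r_u/d_u$ to the residual of each out-neighbor and multiplies $r_u$ by $1-\omega$. An out-neighbor $v$ is queued if $|r_v|\ge\epsilon d_v$. The following observation, in the spirit of [13], shows what must be repaired.

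**Proposition 1.** *For any relaxation parameter $\omega>1/\beta$, FwdPushSOR never terminates on a sufficiently long directed cycle. The parameter in (1) exceeds $1/\beta$ whenever $\alpha<1/5$.*

*Proof.* The pushes travel around the cycle. The residual $\rho_t$ of the $t$-th pushed node satisfies
$$\rho_t=\omega\beta\rho_{t-1}-(\omega-1)\rho_{t-n},$$
with $\rho_0=1$ and $\rho_t=0$ for $t<0$. Let $\theta=(1+\omega\beta)/2>1$, and take $n$ so large that $(\omega-1)\theta^{1-n}\le\omega\beta-\theta$. By induction $\rho_t\ge\theta\rho_{t-1}$, so the next node is always queued. Finally, $2\beta>1+\sqrt{1-\beta^2}$ holds exactly when $\beta>4/5$. ∎

The cause is the gain $\omega\beta>1$ along each edge. Our method keeps $\omega$ but halves this gain.

## 4 Over-Relaxation along Euler Tours

We first describe the algorithm for one tour and for a weighted family of walks. A single energy inequality then covers both forms.

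### 4.1 The TourSOR algorithm

TourSOR stores one value $z_e$ per edge and moves one *carry* $y$ around the tour. Each edge value receives the usual SOR update. The carry becomes the midpoint of that edge's old and new values. After each lap, the values entering a node are reflected about their mean.

**Algorithm 1: TourSOR on an Euler tour $e_1,\dots,e_m$**

1. Set $z=(\Pi-I)\Gamma(0)/\sigma$ and $y=0$.
2. Repeat the following *sweep* $t$ times.
   - For $i=1,\dots,m$, set in turn
   $$\zeta=(1-\omega)z_{e_i}+\omega\,g_{e_i}(y),\qquad y=\tfrac12(z_{e_i}+\zeta),\qquad z_{e_i}=\zeta.$$
   - Set $z=2\Pi z-z$.
3. Return $\Pi z$.

A *cover* of a circulation $f$ is a finite family of nonempty walks $W$ with weights $w_W>0$ such that
$$f_e=\sum_W w_W\cdot(\text{number of times $W$ uses $e$})\qquad(e\in\mathcal E).$$
Let $\kappa_v$ be the total weight of the walks starting at $v$. Then $\kappa_v\le\nu_v$. Because $f$ is a circulation, $\kappa_v$ is also the total weight of the walks ending at $v$.

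On a cover, the state consists of an edge vector $z$ and a carry $c_v$ at each node with $\kappa_v>0$. Initially $z$ is as in Algorithm 1 and $c=0$. A sweep traverses each walk $W=(e_1,\dots,e_k)$, starting with the carry $y_0$ stored at its first node, and computes
$$\zeta_i=(1-\omega)z_{e_i}+\omega\,g_{e_i}(y_{i-1}),\qquad y_i=\tfrac12(z_{e_i}+\zeta_i).\tag{3}$$
All walks read the old state. The sweep then forms two weighted means:

- $\bar z_e$ is the mean of $\zeta_i$ over all uses of $e$;
- the new carry $c_v$ is the mean of $y_k$ over the walks ending at $v$.

The new edge vector is $2\Pi\bar z-\bar z$. Algorithm 1 is the case of a single walk of weight one.

### 4.2 Accelerated convergence of TourSOR

**Theorem 2 (Nonlinear acceleration).** *Let $\mathcal G$ be connected and Eulerian, with $f\equiv1$, and let the maps $g_e$ be $(1-\alpha)$-Lipschitz. Algorithm 1 solves (2) to relative error $\epsilon$ using at most*
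$$2m+3\Big(\frac m{\sqrt\alpha}+\frac1\alpha\Big)\log\frac5{\alpha\epsilon^2}$$
*evaluations. It uses $O(p)$ further operations per evaluation and $O(mp)$ memory.*

The proof rests on an inequality for a single edge and on its sum over a cover.

**Lemma 3 (Energy inequality).** *Run one step of (3) from two different inputs. Let $z,y_-$ be the differences of the edge values and of the incoming carries. Let $\zeta,y$ be the differences of the two outputs. Then*
$$(1+\sigma)|\zeta|^2+\frac{2\beta^2}\sigma|y|^2\le(1-\sigma)|z|^2+\frac{2\beta^2}\sigma|y_-|^2,\tag{4}$$
$$|y|^2\le\sigma|z|^2+\frac{|y_-|^2}{1+\sigma}.\tag{5}$$

*Proof.* Let $w$ be the difference of the two values of $g_e$, so that $|w|\le\beta|y_-|$. By (1) and (3),
$$y=\frac{\sigma z+w}{1+\sigma},\qquad z=y+\frac{y-w}\sigma,\qquad \zeta=y-\frac{y-w}\sigma.$$
The first identity and the convexity of $|\cdot|^2$ give (5). The other two give
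$$\begin{aligned}(1-\sigma)|z|^2-(1+\sigma)|\zeta|^2&=\frac4\sigma\langle y,y-w\rangle-2\sigma|y|^2-\frac2\sigma|y-w|^2\\&=\frac2\sigma\big(\beta^2|y|^2-|w|^2\big).\end{aligned}$$
Substituting $|w|\le\beta|y_-|$ proves (4). ∎

**Lemma 4 (Convergence on a cover).** *Let $f$ be any circulation, and suppose every walk of the cover has length at least $\ell$. Then $\Pi z$ has relative error $\epsilon$ after any number of sweeps*
$$t\ge3\Big(\frac1{\sqrt\alpha}+\frac1{\ell\alpha}\Big)\log\frac5{\alpha\epsilon^2}.$$

*Proof.* Define
$$z^*=x^*+\frac{x^*-\Gamma(x^*)}\sigma=x^*+\frac{(\Pi-I)\Gamma(x^*)}\sigma.$$
We claim that the state $(z,c)=(z^*,x^*)$ is fixed. If the carry entering $e=(u,v)$ is $x_u^*$, then the carry leaving it is
$$\frac{\sigma z_e^*+g_e(x_u^*)}{1+\sigma}=x_v^*.$$
Hence the carries stay at $x^*$, and $\bar z=2x^*-z^*$. Since $\Pi z^*=x^*$, the reflection restores $z^*$.

Put $K=1+2\beta^2/\sigma\le3/\sigma$, and use the potential
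$$\Phi=(1+\sigma)\|z-z^*\|^2+K\sum_v\kappa_v|c_v-x_v^*|^2.$$
In the next two displays, all quantities are differences from the run at the fixed state. Consider one walk of length $k\ge\ell$. Iterating (5) and using $(1+\sigma)^k\ge1+\ell\sigma$ gives
$$|y_k|^2\le\sigma\sum_i|z_{e_i}|^2+\frac{|y_0|^2}{1+\ell\sigma}.$$
Add this to the sum of (4) along the walk, in which the carry terms telescope:
$$(1+\sigma)\sum_i|\zeta_i|^2+K|y_k|^2\le\sum_i|z_{e_i}|^2+\Big(K-\frac{\ell\sigma}{1+\ell\sigma}\Big)|y_0|^2.$$

Multiply by $w_W$ and sum over the cover. By Jensen's inequality, replacing the $\zeta_i$ and $y_k$ by their means can only decrease the left side. The reflection $2\Pi-I$ is an isometry. The new potential is therefore at most $(1-\lambda)\Phi$, where
$$\lambda=\frac\sigma3\cdot\frac{\ell\sigma}{1+\ell\sigma}.$$
Here we used $1/(1+\sigma)\le1-\sigma/2$ and $K\le3/\sigma$. Note that
$$\frac1\lambda=3\Big(\frac1\sigma+\frac1{\ell\sigma^2}\Big)\le3\Big(\frac1{\sqrt\alpha}+\frac1{\ell\alpha}\Big).$$

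For the initial state, $z^*-z$ is the orthogonal sum of $x^*$ and $(\Pi-I)(\Gamma(x^*)-\Gamma(0))/\sigma$. Its squared norm is at most $(1+\beta^2/\sigma^2)\|x^*\|^2=\|x^*\|^2/\sigma^2$. Since $\kappa_v\le\nu_v$, the initial potential is at most $5\|x^*\|^2/\alpha$. The result follows from $\|\Pi z-x^*\|^2\le\Phi$. ∎

*Proof of Theorem 2.* Apply Lemma 4 with $\ell=m$, rounding the number of sweeps up. The initialization and each sweep use $m$ evaluations. ∎

**Remark 5.** Two variants are useful.

*(a) Parallel evaluation.* Cut the tour into pieces with lengths in $[\ell,2\ell)$, where $\ell=\min\{m,\lceil\alpha^{-1/2}\rceil\}$, and traverse them simultaneously. By Lemma 4, the number of evaluations stays within a constant of the bound in Theorem 2. They now fit into $O(\alpha^{-1}\log\frac1{\alpha\epsilon})$ parallel batches.

*(b) PPVs on Eulerian graphs.* For scalar affine maps, one extra pass finds the carry that returns to itself after a lap. If each sweep starts with that carry, the carry terms in (4) cancel. Then $\|z-z^*\|$ contracts by
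$$\sqrt{\frac{1-\sigma}{1+\sigma}}=\frac{\beta}{1+\sigma}$$
per sweep, which is the heavy-ball factor for undirected graphs. This variant is exactly Peaceman–Rachford splitting between propagation along the tour and agreement at the nodes. Since $\|D^{-1}\pi\|\le1$ and $\|Dx\|_1\le\sqrt m\,\|x\|$, it gives $\ell_1$ error $\epsilon$ in $O(\frac m{\sqrt\alpha}\log\frac m{\alpha\epsilon})$ operations.

## 5 Optimality for Nonlinear PageRank

An algorithm knows the graph, the weights, $\alpha$, $\epsilon$ and $p$. It accesses the maps only by evaluating them at points of its choice. Evaluations are issued in *batches*, and each batch may depend on all earlier answers. A sequential algorithm uses batches of size one.

We call a randomized algorithm *correct* if it reaches relative error $\epsilon$ with probability at least $2/3$, for every dimension and all $\beta$-Lipschitz maps. Its worst-case numbers of evaluations and batches are taken over all dimensions and are assumed finite.

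**Theorem 6 (Lower bounds).** *There is an absolute constant $\epsilon_0>0$ such that the following hold for $\alpha\le1/12$, $\epsilon\le\epsilon_0$ and every correct algorithm.*

1. *Every unweighted undirected cycle requires $\Omega\big((\frac m{\sqrt\alpha}+\frac1\alpha)\log\frac1\epsilon\big)$ evaluations.*
2. *Every graph with a circulation requires $\Omega(\frac1\alpha\log\frac1\epsilon)$ batches.*
3. *There are arbitrarily large weighted undirected paths that require $\Omega(\frac m\alpha\log\frac1\epsilon)$ evaluations.*
4. *There are arbitrarily large strongly connected directed graphs, in which every node takes the plain average of two incoming messages, that require $\Omega\big(\frac m{\alpha\log(1/\alpha)}\log\frac1\epsilon\big)$ evaluations.*

For $\epsilon\le\min\{\alpha,\epsilon_0\}$, parts 1 and 2 show that the variant in Remark 5(a) is optimal in evaluations and batches at the same time. Part 2 applies to power iteration, momentum, Anderson mixing and any other method that evaluates all $m$ edges in each step. On every graph, such methods need $\Omega(\frac m\alpha\log\frac1\epsilon)$ evaluations. Parts 3 and 4 explain the hypotheses of Theorem 2.

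All four parts follow from one lemma. Define the averaging matrix $P$ by $(P\phi)_v=\nu_v^{-1}\sum_{e=(u,v)}f_e\phi_u$.

**Lemma 7 (Slow regions).** *Let $\alpha\le1/12$, and let $S_1,\dots,S_N$ be disjoint node sets. Suppose each $S_j$ supports a nonzero vector $\phi_j\ge0$ with $P\phi_j\ge(1-5\alpha)\phi_j$. For a correct algorithm, let $q_j$ count the batches that evaluate some edge entering a node of $S_j$. If $\sum_jq_j\le Q$ always holds, then*
$$Q\ge\frac N{24\alpha}\Big(\log\frac1{2\epsilon}-24\Big).$$

The proof is in Appendix A. It hides in each region a chain of coordinates that can only be discovered one at a time.

*Proof of Theorem 6.* The sum $\sum_jq_j$ is at most the number of evaluations. When $N=1$, it is at most the number of batches. It remains to choose the regions.

For part 2, take $S_1=\mathcal V$ and $\phi_1=\mathbf 1$. This also gives the $1/\alpha$ term in part 1.

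For the other term in part 1, let $k=\lceil\alpha^{-1/2}\rceil$. We may assume $n>k$, since otherwise $m/\sqrt\alpha=O(1/\alpha)$. Take $\lfloor n/k\rfloor$ disjoint arcs of $k$ nodes, and put $\phi_j(i)=\sin\frac{\pi i}{k+1}$ on the $i$-th node of arc $j$. Then
$$P\phi_j\ge\cos\Big(\frac\pi{k+1}\Big)\phi_j\ge(1-5\alpha)\phi_j,$$
and $N=\Omega(m\sqrt\alpha)$.

For part 3, take a path on $2N$ nodes with weights $1,\alpha,1,\dots,\alpha,1$. Let $\phi_j$ be the indicator of the endpoints of the $j$-th edge of weight one. Then $P\phi_j\ge\phi_j/(1+\alpha)$.

For part 4, let $h=\lceil\log_2(1/\alpha)\rceil$ and $N\ge2$. Use nodes $(j,i)$ with $j\in\mathbb Z_N$ and $1\le i\le h$. Node $(j,i)$ receives messages from $(j,1)$ and $(j,i+1)$, where $(j,h+1)$ means $(j+1,1)$. This graph is strongly connected and has $m=2Nh$ edges. If $\nu$ is the stationary distribution of its averaging matrix, then $f_{(u,v)}=\nu_v/2$ is the corresponding circulation. On $S_j=\{j\}\times\{1,\dots,h\}$, put $\phi_j(j,i)=1-2^{i-h-1}\ge1/2$. There we have
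$$P\phi_j=\phi_j-2^{-h-1}\ge(1-\alpha)\phi_j.\qquad∎$$

## 6 Accelerated PPVs on All Directed Graphs

Linear maps escape parts 3 and 4 of Theorem 6, because their composition along a walk can be stored and reused. For a matrix $B$, let $|B|$ be its entrywise absolute value and $\|B\|_1$ its largest absolute column sum.

**Theorem 8 (Directed acceleration).** *Let $B\in\mathbb R^{n\times n}$ have at most $m$ nonzero entries, where $m\ge n$, and suppose $\|B\|_1\le1-\alpha$. After deterministic preprocessing in*
$$O\Big(\frac m{\sqrt\alpha}\log\frac2\alpha\,\log^2\frac{2n}\alpha\Big)$$
*operations, one can compute for any $b$ a vector $\hat x$ with $\|\hat x-x\|_1\le\epsilon\|x\|_1$, where $x=(I-B)^{-1}b$, in*
$$O\Big(\frac m{\sqrt\alpha}\log\frac2\alpha\,\log\frac{2n}{\alpha\epsilon}\Big)$$
*operations. The same holds for $x=(I-B^\top)^{-1}b$ with the $\ell_\infty$ norm.*

Taking $B=(1-\alpha)A^\top D^{-1}$ and $b=\alpha\mathbf e_s$ gives the PPV of any source in any directed graph, weighted or not. The proof compresses a cover by long walks and then rescales the system into a circulation.

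### 6.1 Compressed tours

A *program* is a list of symbols, each naming either an edge or the concatenation of two earlier symbols. A short program can name long walks. We build one by repeatedly splitting off pairs of adjacent walks.

**Lemma 9 (Long walks from a short program).** *Given a circulation with $m$ edges and an integer $j\ge0$, one can construct in $O(m(j+1))$ operations a cover by at most $m$ walks, each of length at least $2^j$. These walks are named by a program with at most $m(2j+1)$ symbols.*

*Proof.* Start with the edges themselves, weighted by $f$. We describe a round that doubles the minimum length using at most $2m$ new symbols.

Suppose $W$ ends where $W'$ starts. If $W\ne W'$, a *splice* creates $WW'$ with weight $\min\{w_W,w_{W'}\}$, subtracts this weight from both walks, and deletes walks of weight zero. If $W=W'$, it replaces $W$ by $WW$ with half the weight. A splice preserves the cover and does not increase the number of walks.

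Call a walk *old* if it was present at the start of the round. The round has two phases.

First, visit each node once. As long as an old walk ends there and an old walk starts there, splice them. Each splice deletes an old walk, so this phase uses at most $m$ splices.

Let $X$ be the set of end nodes of the remaining old walks. No old walk starts in $X$. While an old walk $W$ remains, splice it with a walk $W'$ starting at its end node. Such a $W'$ exists because starting and ending weights balance. The product starts outside $X$, so it is never chosen again in this phase. Each splice therefore deletes a walk that was present when the second phase began. This phase also uses at most $m$ splices.

Every remaining walk is a concatenation of at least two old walks. With incidence lists, the round takes $O(m)$ operations. Perform $j$ rounds. ∎

**Lemma 10 (Sweeping a program).** *If $p=1$ and $g_e(y)=\gamma_ey+b_e$, a sweep on a cover can be computed in time linear in the number of walks plus the size of a program naming them.*

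*Proof.* By (3), traversing a symbol $W$ maps the incoming carry $y$ to $a_Wy+h_W$. For an edge,
$$a_e=\tfrac\omega2\gamma_e,\qquad h_e=(1-\tfrac\omega2)z_e+\tfrac\omega2b_e.$$
For $W=W_1W_2$,
$$a_W=a_{W_2}a_{W_1},\qquad h_W=a_{W_2}h_{W_1}+h_{W_2}.$$
One forward pass through the program computes these numbers, and hence the new carries.

For the analysis, expand each walk of the cover into its binary parse tree, and give every tree node the weight of that walk. Let $\mu_W$ be the total weight of the tree nodes labeled $W$. Let $C_W$ be the weighted sum of the carries entering them. Initialize both quantities with the contributions of the roots, and process the program backward. A symbol $W=W_1W_2$ adds

- $(\mu_W,\ C_W)$ to the pair of $W_1$;
- $(\mu_W,\ a_{W_1}C_W+\mu_Wh_{W_1})$ to the pair of $W_2$.

At an edge we obtain $\mu_e=f_e$. Since $g_e$ is affine,
$$\bar z_e=(1-\omega)z_e+\omega\,g_e(C_e/f_e).$$
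The reflection takes linear time. ∎

### 6.2 Rescaling to a circulation

Let $H=|B|/(1-\alpha)$, so that $\|H\|_1\le1$, and put $M_a=I-(1-a)H$. Call $\nu$ an *$a$-scaling* if $\|M_a\nu-\mathbf 1\|_1\le1/2$. Since $M_a^{-1}\ge I$ entrywise and $\|M_a^{-1}\|_1\le1/a$, an $a$-scaling satisfies
$$\nu\ge\tfrac12\mathbf 1,\qquad\|\nu\|_1\le\frac{2n}a,\qquad(1-a)H\nu\le\nu.\tag{6}$$

**Lemma 11 (Solving with a scaling).** *Let $a\le1/2$, let an $a$-scaling be given, and let $|C|\le(1-2a)H$ entrywise. Then $(I-C)x=b$ can be solved to relative $\ell_1$ error $\epsilon$ in*
$$O\Big(\frac m{\sqrt a}\log\frac2a\,\log\frac{2n}{a\epsilon}\Big)$$
*operations. The same holds for $(I-C^\top)x=b$ with the $\ell_\infty$ norm.*

*Proof.* For each nonzero $C_{vu}$, create an edge $e=(u,v)$ with
$$f_e=\frac{|C_{vu}|\,\nu_u}{1-a},\qquad\gamma_e=(1-a)\operatorname{sign}(C_{vu}).$$
The weight leaving $u$ is at most $\nu_u$. By (6), the weight entering $v$ is at most $\frac{1-2a}{(1-a)^2}\nu_v\le\nu_v$.

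The total missing outgoing weight equals the total missing incoming weight. Match the two greedily, using at most $2n$ extra edges with $\gamma_e=0$. This produces a circulation with node weights $\nu$.

For $e=(u,v)$, put $g_e(y)=\gamma_ey+b_v/\nu_v$. These maps are $(1-a)$-Lipschitz, and the solution of (2) is $y_v=x_v/\nu_v$. By (6) and Cauchy–Schwarz, any two vectors related in this way satisfy
$$\|y\|/\sqrt2\le\|x\|_1\le\sqrt{2n/a}\,\|y\|.$$
Relative error $\epsilon/(2\sqrt{n/a})$ in (2) therefore suffices.

Apply Lemma 9 with $j=\lceil\frac12\log_2\frac1a\rceil$. By Lemma 4, with $a$ in place of $\alpha$, we need $O(a^{-1/2}\log\frac{2n}{a\epsilon})$ sweeps. By Lemma 10, each costs $O(m\log\frac2a)$.

For the transposed system, reverse all edges and put the map $y\mapsto\gamma_ey+b_u$ on the reversal of $e=(u,v)$. The solution of (2) is then $x$ itself. The conclusion follows from $\|x\|_\infty/\sqrt2\le\|x\|\le\sqrt{2n/a}\,\|x\|_\infty$. ∎

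*Proof of Theorem 8.* The first $O(\log 2n)$ terms of the Neumann series give a $\frac12$-scaling. We show how to pass from an $a$-scaling to an $\frac a2$-scaling $\nu'$.

Start with $\nu'=0$, and let $r=\mathbf 1-M_{a/2}\nu'$. Use Lemma 11 to compute $\tilde x$ approximating $x=M_{2a}^{-1}r$ with relative $\ell_1$ error $a/8$, and add $\tilde x$ to $\nu'$. Since $M_{a/2}=M_{2a}-\frac32aH$, the new residual is
$$\tfrac32aHx-M_{a/2}(\tilde x-x).$$
We have $\|x\|_1\le\|r\|_1/(2a)$ and $\|M_{a/2}\|_1\le2$. The new residual thus has norm at most $(\frac34+\frac18)\|r\|_1$. After $O(\log2n)$ repetitions, $\nu'$ is an $\frac a2$-scaling.

Continue until $a\in(\alpha/4,\alpha/2]$. The costs grow geometrically, so their sum is within the stated preprocessing bound. Now $|B|=(1-\alpha)H\le(1-2a)H$, and Lemma 11 with $C=B$ answers each query. ∎

## 7 Discussion

Over-relaxation gives the square-root speedup without symmetry once it is organized along long walks. For PPVs this works on every directed graph, which answers Q1. For nonlinear propagation on connected unweighted Eulerian graphs, Theorems 2 and 6 answer Q2. In unrestricted dimension, for small $\alpha$ and $\epsilon\le\alpha$, the worst-case number of evaluations is
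$$\Theta\Big(\Big(\frac m{\sqrt\alpha}+\frac1\alpha\Big)\log\frac1\epsilon\Big).$$

TourSOR reads the whole graph and stores one vector per edge, so it is not a local method. Our bounds assume exact arithmetic, and we report no experiments. The nonlinear bounds count edge evaluations. When many edges share one expensive map, synchronous methods can share that work, and the gain in running time may be smaller.

Two questions remain. The lower bound uses high dimension, and scalar nonlinear maps may admit faster algorithms. It would also be useful to determine the complexity of each fixed graph. In particular, can the number of slow regions in Lemma 7 be matched by an algorithm on grids or expanders?

## References

[1] A. Ahmadinejad, A. Jambulapati, A. Saberi, A. Sidford. Perron–Frobenius theory in nearly linear time. SODA, 2019.

[2] M. Akian, S. Gaubert, Z. Qu, O. Saadi. Multiply accelerated value iteration for non-symmetric affine fixed point problems and application to Markov decision processes. arXiv:2009.10427.

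[3] R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. FOCS, 2006.

[4] Z.-Z. Bai, G. H. Golub, M. K. Ng. Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems. SIAM J. Matrix Anal. Appl., 2003.

[5] J. Baker, Q. Wang, C. Hauck, B. Wang. Implicit graph neural networks: a monotone operator viewpoint. ICML, 2023.

[6] Z. Chen, X. Guo, B. Zhou, D. Yang, S. Skiena. Accelerating Personalized PageRank vector computation. KDD, 2023. arXiv:2306.02102.

[7] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford, A. Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. FOCS, 2016.

[8] M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. FOCS, 2018.

[9] G. Cui, Z. Wei, M. Yang. Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076.

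[10] G. França, J. Bento. Markov chain lifting and distributed ADMM. IEEE Signal Processing Letters, 2017.

[11] P. Giselsson. Tight global linear convergence rate bounds for Douglas–Rachford splitting. J. Fixed Point Theory Appl., 2017.

[12] V. Goyal, J. Grand-Clément. A first-order approach to accelerated value iteration. arXiv:1905.09963.

[13] C. Greif, D. Kurokawa. A note on the convergence of SOR for the PageRank problem. SIAM J. Sci. Comput., 2011.

[14] F. Gu, H. Chang, W. Zhu, S. Sojoudi, L. El Ghaoui. Implicit graph neural networks. NeurIPS, 2020.

[15] R. Kyng, S. Meierhans, M. Probst Gutenberg. Derandomizing directed random walks in almost-linear time. FOCS, 2022.

[16] R.-H. Li, Q. Xu, Y. Yang, J. Zhou. Nearly optimal Personalized PageRank computation. arXiv:2610.06959.

[17] P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal., 1979.

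[18] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[19] J. Park, E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. ICML, 2022.

[20] D. W. Peaceman, H. H. Rachford. The numerical solution of parabolic and elliptic differential equations. J. SIAM, 1955.

[21] F. Scarselli, M. Gori, A. C. Tsoi, M. Hagenbuchner, G. Monfardini. The graph neural network model. IEEE Trans. Neural Networks, 2009.

[22] E. Winston, J. Z. Kolter. Monotone operator equilibrium networks. NeurIPS, 2020.

[23] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[24] D. Young. Iterative methods for solving partial difference equations of elliptic type. Trans. Amer. Math. Soc., 1954.

[25] B. Zhou. Accelerated local algorithms for personalized and regularized PageRank. arXiv:2609.14918.

[26] B. Zhou et al. Iterative methods via locally evolving set process. NeurIPS, 2024. arXiv:2410.15020.

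## Appendix A. Proof of Lemma 7

Normalize $\|\phi_j\|=1$, and put
$$t_0=\Big\lfloor\frac{2Q}N\Big\rfloor,\qquad T=t_0+\Big\lceil\frac1\alpha\Big\rceil,\qquad\rho=1-6\alpha,\qquad R=4\sqrt{\frac N{\alpha\min_v\nu_v}}.$$
We will choose a small $\delta>0$ and then a large dimension $p$. Terms written $o(1)$ tend to zero with $\delta$, uniformly in $p$.

**The instance.** Let $\iota$ be a uniformly random injection from $\{1,\dots,N\}\times\{0,\dots,T\}$ into the $p$ coordinates. Write $\hat y$ for the projection of $y\in\mathbb R^p$ onto the ball of radius $R$. For an edge $e$ entering $v\in S_j$, define
$$g_e(y)=\phi_j(v)\,\mathbf e_{\iota(j,0)}+\beta\sum_{t=0}^{T-1}\big(\hat y_{\iota(j,t)}-\delta\big)_+\,\mathbf e_{\iota(j,t+1)}.\tag{7}$$
All other edges have $g_e=0$. Projection and thresholding are 1-Lipschitz, so every map is $\beta$-Lipschitz.

Let $P_j$ be the restriction of $P$ to $S_j$. Define a node vector $\bar x$ whose coordinate $\iota(j,t)$ is $(\beta P_j)^t\phi_j$ on $S_j$ and zero elsewhere. Its other coordinates are zero. The matrix $P$ is nonexpansive in $\|\cdot\|$, and
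$$(\beta P_j)^t\phi_j\ge\rho^t\phi_j.$$
Hence coordinate $\iota(j,t)$ of $\bar x$ has norm between $\rho^t$ and $\beta^t$. In particular, $\|\bar x\|^2\le N/\alpha$ and $|\bar x_v|\le R$ for all $v$.

For $\delta=0$, the vector $\bar x$ solves (2). For $\delta>0$, its residual at each node has length at most $\delta\sqrt T$. By contraction,
$$\|x^*-\bar x\|\le\frac{\delta\sqrt{T\|\nu\|_1}}\alpha=o(1).\tag{8}$$

**What the algorithm can learn.** Let $Q'$ bound the total number of evaluations. Consider a simulated run, stopped after $Q'$ evaluations, in which each $\iota(j,0)$ is revealed at the start. Once the algorithm has chosen its $q$-th batch involving $S_j$, reveal $\iota(j,q)$ if $q\le T$. Answer that batch's queries to $S_j$ using only the terms $t<q$ of (7).

In this run, every query and the final output depend only on the algorithm's coins and the values revealed so far. Given those, each unrevealed value of $\iota$ is uniform over at least $p-N(T+1)$ coordinates.

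Any projected vector $\hat y$ has at most $R^2/\delta^2$ coordinates exceeding $\delta$. Apply this to the projections of all query points and of the $n$ output vectors. The probability that any of them exceeds $\delta$ in a coordinate unrevealed when it was chosen is at most
$$(Q'+n)\,\frac{R^2}{\delta^2}\cdot\frac{N(T+1)}{p-N(T+1)}.$$
For large $p$, this is below $1/3$. Outside this event, every omitted term of (7) is zero, so the simulated and real runs coincide. There is therefore an outcome outside this event on which the algorithm succeeds. Fix one, with output $\tilde x$.

**The error.** For small $\delta$, success and (8) give $\|\tilde x\|\le2\|x^*\|\le4\sqrt{N/\alpha}$. Thus each $\tilde x_v$ lies in the ball of radius $R$, and all its unrevealed coordinates are at most $\delta$.

At least $N/2$ regions have $q_j\le t_0$. In each of them, the $\lceil1/\alpha\rceil$ coordinates $\iota(j,t)$ with $t_0<t\le T$ are unrevealed. Each of these coordinates has norm at least $\rho^T$ in $\bar x$. Together with (8), this gives
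$$\rho^T\sqrt{\frac N{2\alpha}}-o(1)\le\|\tilde x-x^*\|\le\epsilon\sqrt{\frac N\alpha}+o(1).$$
For sufficiently small $\delta$, we conclude that $\epsilon\ge\rho^T/2$. Since $\alpha\le1/12$, we have $\rho\ge e^{-12\alpha}$. Therefore
$$\log\frac1{2\epsilon}\le12\alpha T\le\frac{24\alpha Q}N+24,$$
which is the claimed bound. ∎
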